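\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator*{\argmax}{argmax}

\title{Identifying Classes and Their Own Variables Without Labels:\\
Overlap Thresholds in Sparse Non-parametric Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier is easier to interpret when each class is described by its own list of
variables, the others being noise. Non-parametric methods learn these lists and the
class densities from labeled samples. We ask how much can be learned without labels.
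Suppose that each class has at least $r$ relevant variables, that two classes share at
most $s$ of them, and that each class is pure: no part of it treats one of its
variables as noise. We prove that if $r\ge Cs^3\log(es)$, an unlabeled mixture of three
or more such classes determines their number, variables, weights and densities, even
when the distributions of the independent noise variables are unknown. The exponent
$3$ is optimal. If the variable sets and the noise are known, the threshold lies
between $s^2/8$ and $2s^2$. For uniform noise we also give rates and sample sizes.
Above the cubic threshold, $O(\log(1/\epsilon))$ labels and enough unlabeled data give
excess risk $\epsilon$. Without purity we find the minimax semi-supervised rate, in
which the exponent of the number of labels depends on $s$ instead of $r$.
\end{abstract}

\section{Introduction}

In diagnosis, fault detection and similar tasks, a user wants to know what
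characterizes each class as well as the class of a new subject. Different classes often
involve different variables: a disease disturbs some measurements and leaves the rest
as they are in the general population. In the same tasks, measurements tend to be cheap
and confirmed labels expensive. It therefore matters whether the classes, and the
variables that describe them, can be found from the measurements alone.

Good estimates of the class densities give a rule close to the Bayes rule \cite{VR}.
Chen and Chang \cite{CC19,CC22} combined this fact with the sparse density estimator of
\cite{LLW}. In their model each class density depends on its own variables and is
uniform in the others; an earlier form of class-specific features appears in
\cite{Bag}. With at most $r$ variables per class they give the rate $n^{-2/(4+r)}$ and a
rule for choosing sample sizes. Each class is fitted from its own labeled sample, so the
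number of labels required grows exponentially with $r$.

Without labels the data follow a non-parametric mixture, and such mixtures are in
general not identifiable. Known sufficient conditions use conditional independence of
three blocks of variables \cite{HZ,AMR}, separation of the components \cite{ADXR},
grouped observations \cite{RVS}, irreducibility with respect to an observed component
\cite{BLS}, several mixtures with marginal independence \cite{KHY}, or concentration
near affine subspaces \cite{CN}. Class-specific variables need not provide any of
these. The classes may intersect, and there may be no partition of the variables into
blocks that are independent in every class. The closest model is that of Hertrich, Ba
and Steidl \cite{HBS}, who use the ANOVA decomposition to fit such mixtures with
parametric components. Chen and Moitra \cite{CM} learn the overall distribution of a
binary analogue, mixtures of subcubes. In semi-supervised learning, labels are
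exponentially valuable once the mixture is identified \cite{CaCo,Dan}. Non-parametric
gains usually rest on cluster or manifold assumptions \cite{Rig,ASW}; see \cite{Gop}
for a general discussion.

In this paper we show that the answer is governed by the overlap $s$ between the
variable sets. The classes are assumed pure (Definition~\ref{def:pure}) in the first two
results.
\begin{enumerate}
\item If $r\ge Cs^3\log(es)$, a mixture of three or more classes determines all of
them, although their number, their variables and the noise distributions are unknown
(Theorem~\ref{thm:all}). This fails for $r$ of order $s^3/\log^2s$, even with uniform
noise (Proposition~\ref{prop:cube}).
\item If the variable sets and the noise are known, the densities are determined when
$r>2s^2$ (Theorem~\ref{thm:dens}). This fails for $r\le s^2/8$
(Proposition~\ref{prop:square}).
\item For general $\beta$-smooth classes with at most $r$ of the $d$ variables, $n$
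labeled and $N$ unlabeled observations give minimax excess risk of order
$n^{-\beta/(2\beta+s)}+(n+N)^{-\beta/(2\beta+r)}+\min\{1,\sqrt{\log(2d)/n}\}$
(Theorem~\ref{thm:ssl}). For pure classes above the cubic threshold, the dependence on
$n$ becomes exponential (Theorem~\ref{thm:rate}).
\end{enumerate}
With at most $c$ classes, the weaker conditions $r\ge Cs\log^2(ec)$ and
$r\ge Cs\log(ec)$ suffice in the first and second results, respectively, whenever they
are smaller than the thresholds above. To our knowledge, no identifiability threshold or
semi-supervised rate was known for this model.

\section{Methodology}

Let $x\in[0,1]^d$ and $y\in\{1,\dots,c\}$. The joint and marginal densities are
\begin{equation}\label{eq:model}
p(x,y)=b(x)\,h_y(x_{R_y}),\qquad p(x)=b(x)\sum_{y=1}^c h_y(x_{R_y}).
\end{equation}
The \emph{background} $b=\prod_j b_j(x_j)$ is a product of positive continuous
densities. The set $R_y\subseteq[d]=\{1,\dots,d\}$ lists the relevant variables of class
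$y$, and $h_y$ is continuous, nonnegative and not identically zero. Within class $y$,
the variables outside $R_y$ are independent noise, and those in $R_y$ may be dependent
in any way. The case $b\equiv1$ is the model of \cite[Section 2.3]{CC19}. There $h_y$ is
the class probability times the class density.

\subsection{Overlap and purity}

\begin{definition}
Let $1\le s<r$. We call \eqref{eq:model} an \emph{$(r,s)$-model} if $|R_y|\ge r$ for all
$y$ and $|R_y\cap R_z|\le s$ for all $y\ne z$.
\end{definition}

A \emph{line in direction $j$} is obtained by varying $x_j$ and fixing the other
coordinates.

\begin{definition}\label{def:pure}
Let $h\ge0$ be a continuous function of $x_R$. It is \emph{pure} on $R$ if it has a zero
on every line in every direction $j\in R$. It is \emph{salient} on $R$ if it has a
maximizer $x^*$ with $h(x^*)>0$ such that, for each $j\in R$, changing $x_j^*$ alone can
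bring $h$ down to $h(x^*)/3$ or less. A model is pure, or salient, if every $h_y$ is so
on $R_y$.
\end{definition}

The function $\min_{x_j}h_y$ is the largest part of class $y$ in which $x_j$ behaves as
noise. Purity says that this part is zero, so it is a coordinatewise form of the
irreducibility of \cite{BLS}. A nonzero pure function is salient. Salience is much
weaker, since it concerns only the lines through one point.

\subsection{Shared and private interactions}

In the rest of this section $b\equiv1$. For a function $F$, let $\bar F_T$ be its
integral over the variables outside $T$. The ANOVA decomposition is $F=\sum_SF_S$, where
$F_S=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\bar F_T$. The component $F_S$ vanishes if
$F$ does not depend on some variable of $S$. A set with more than $s$ elements lies in
at most one $R_y$. Hence, for $|S|>s$,
\begin{equation}\label{eq:private}
p_S=(h_y)_S\ \text{ if }S\subseteq R_y,\qquad p_S=0\ \text{ if $S$ lies in no }R_y.
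\end{equation}
With $\Pi F=\sum_{|S|>s}F_S$, this gives $\Pi\bar p_{R_y}=\Pi h_y$.

Unlabeled data thus reveal the interactions of order above $s$. Two obstacles remain.
We are not told which interactions belong to the same class, and the interactions of
order at most $s$ may be traded between classes. The first obstacle produces the
threshold $s^3$ and the second the threshold $s^2$.

\subsection{Feature selection without labels}

The algorithms take as input a bound $r$ on $|R_y|$ and the overlap bound $s$.

\begin{algo}[Variable sets from $N$ unlabeled observations]\label{alg:sets}\leavevmode
\begin{enumerate}
\item Estimate each $\bar p_T$, $|T|\le r$, by a histogram, and form the estimates
$\hat p_S$.
\item Keep every $S$ with $s<|S|\le r$ and $\|\hat p_S\|_\infty>\tau$, where $\tau$ is a
cutpoint.
\item While two kept sets share more than $s$ variables, replace them by their union.
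Output the remaining sets.
\end{enumerate}
\end{algo}

\subsection{Density estimation and classification}

We classify by $\hat y(x)=\argmax_y\hat h_y(x)$. Let $\mathcal E(\hat y)$ be its error
probability minus the Bayes error. Van Ryzin's inequality \cite{VR} states that
\begin{equation}\label{eq:vr}
\mathcal E(\hat y)=\int\bigl(\max_yh_y-h_{\hat y}\bigr)\le\sum_y\|\hat h_y-h_y\|_1 .
\end{equation}

To choose among candidates $g_1,\dots,g_K$ for $h_y$, we use the minimum distance rule
\cite[Chapter 6]{DL} on an independent labeled sample of size $n$. Let $\phi$ range over
the functions $\operatorname{sign}(g_k-g_l)$, and put
$\hat\mu(\phi)=n^{-1}\sum_i\phi(X_i)1\{Y_i=y\}$. Choose the candidate $\hat g$ that
minimizes $\max_\phi|\int\phi g-\hat\mu(\phi)|$. With
$\Delta=\max_\phi|\int\phi h_y-\hat\mu(\phi)|$, every $k$ satisfies
$\|\hat g-g_k\|_1\le2\|g_k-h_y\|_1+2\Delta$. The triangle inequality and Hoeffding's
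inequality then give
\begin{equation}\label{eq:select}
\|\hat g-h_y\|_1\le3\min_k\|g_k-h_y\|_1+2\Delta,\qquad
\Prob(\Delta\ge t)\le2K^2e^{-nt^2/2}.
\end{equation}

\begin{algo}[Pure classes]\label{alg:pure}\leavevmode
\begin{enumerate}
\item For each set $R$ from Algorithm~\ref{alg:sets}, compute an estimate $\tilde p_R$
of $\bar p_R$ from the unlabeled data.
\item From a fixed countable dense family of pure functions on $R$, choose $g_R$ that
minimizes $\|\Pi(g_R-\tilde p_R)\|_\infty$ to within $1/N$.
\item For each label $y$, choose $\hat h_y$ among the $g_R$ by the minimum distance
rule.
\end{enumerate}
\end{algo}

For the last algorithm, let $(P_k)_{k\in\mathbb N^d}$ be the orthonormal tensor Legendre
basis on $[0,1]^d$, and let $S(k)=\{j:k_j\ne0\}$. For smoothness $\beta$, put
$m_1=\lceil n^{1/(2\beta+s)}\rceil$ and $m_2=\lceil(n+N)^{1/(2\beta+r)}\rceil$.

\begin{algo}[General classes]\label{alg:ssl}\leavevmode
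\begin{enumerate}
\item Split the labeled sample in two halves. If $|S(k)|\le s$ and $\max_jk_j\le m_1$,
let $\hat a_{y,k}$ be the average of $P_k(X)1\{Y=y\}$ over the first half.
\item If $|S(k)|>s$ and $\max_jk_j\le m_2$, let $\hat a_{y,k}$ be the average of
$P_k(X)$ over the first half and the unlabeled data. Set all other coefficients to zero.
\item For $|R|\le r$, put $g_{y,R}=\sum_{S(k)\subseteq R}\hat a_{y,k}P_k$. Choose
$\hat h_y$ among these by the minimum distance rule on the second half.
\end{enumerate}
\end{algo}

These procedures examine $d^{O(r)}$ sets, and Step 2 of Algorithm~\ref{alg:pure} is not
a convex problem. Our claims about them are statistical, not computational.

\section{Examples}

The examples show what cannot be identified. In all of them $b\equiv1$, and we omit the
common factor that makes the total mass one. In this section and the next, $C$ denotes
absolute constants.

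\subsection{Elementary examples}

Some condition like purity is needed: if $h_1$ is bounded away from zero, a small
constant can be moved from $h_1$ to $h_2$. The constant $1/3$ in the definition of
salience cannot be replaced by $1/2$. Indeed, the sum of two pure classes with disjoint
variable sets and equal maxima would then count as one salient class.

Purity alone is not enough. The identity
\[
(x_1-x_2)_++(x_2-x_3)_++(x_3-x_1)_+=(x_2-x_1)_++(x_3-x_2)_++(x_1-x_3)_+
\]
gives two pure $(2,1)$-models with the same marginal density.

The ten-group simulation of \cite{CC19} has $r=6$ and $s=5$. This overlap is too large
for our identifiability theorems. After truncation to the cube,
Theorem~\ref{thm:ssl} with $\beta=2$ still improves the term in $n$ from $n^{-1/5}$ to
$n^{-2/9}$. If the groups met in single variables, that term would be $n^{-2/5}$.

\subsection{Example with the same variables and different densities}

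\begin{proposition}\label{prop:square}
If $s<r\le s^2/8$, there are two different pure $(r,s)$-models with the same marginal
density and the same variable sets. They are infinitely differentiable and have at most
$2(2r)^s$ classes.
\end{proposition}

The construction detects the winner of a tournament by a polynomial of low degree. It is
inspired by the fast quantum algorithm for finding a sink \cite{SYZ}. The variable sets
form a polynomial design as in \cite{NW}.

\begin{proof}
\emph{Step 1: a function that changes sign on every line.}
Let $D=\lceil s/2\rceil$, so that $2D-1\le s$ and $r\le D^2/2$. For $0\le m\le r-1$ put
\[
Q(m)=\Bigl(\frac{\sin Dt}{D\sin t}\Bigr)^4,\qquad\text{where }\sin^2t=\frac m{r-1}.
\]
This is a polynomial in $m$ of degree $2D-2$. It satisfies $Q(0)=1$, and
$0\le Q(m)\le1/(4m^2)$ for $m\ge1$.

Let $\chi:\mathbb R\to[0,1]$ be smooth with period $1$, equal to $0$ on $[0,1/4]$ and to
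$1$ on $[1/2,3/4]$. Given $x\in[0,1]^r$, let $r$ players play independent games, one for
each pair. For $i<j$, player $i$ loses to player $j$ with probability
$\chi(8^jx_i+8^ix_j)$. Let $m_i$ be the number of losses of player $i$, and define
\[
\delta(x)=\sum_{i=1}^r\varepsilon_i\,\E Q(m_i),\qquad\varepsilon_i=2\chi(8^ix_i)-1 .
\]
Expand $Q(m_i)$ into products of at most $2D-2$ distinct loss indicators. This shows
that $\delta$ is a sum of smooth functions of at most $s$ variables each.

For any closed arcs $I_1,\dots,I_r$ of length $1/4$ in $\mathbb R/\mathbb Z$, some
$t\in[0,1]$ has $8^jt\in I_j$ for all $j$. This follows by nested intervals, because each
interval satisfying the $j$th condition spans two periods of the next condition. Hence,
whatever the other coordinates are, we can choose $x_i$ so that player $i$ surely wins
every game and $\varepsilon_i$ equals either prescribed value $\pm1$.

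Then any $l$ of the other players have at least $l+\binom l2$ losses in total. The $l$th
smallest of their loss counts is therefore at least $(l+1)/2$, and
\[
\sum_{j\ne i}Q(m_j)\le\sum_{l\ge1}(l+1)^{-2}<\tfrac23 .
\]
By continuity, $\delta$ takes both values $1/3$ and $-1/3$ on every line.

\emph{Step 2: cancellation.}
Take a prime $q$ with $r\le q\le2r$, and index the variables by $[r]\times\mathbb F_q$.
The classes are the polynomials $w$ over $\mathbb F_q$ of degree less than $s$, with sign
$\sigma_w=1$, and the monic polynomials of degree $s$, with sign $\sigma_w=-1$. Put
$R_w=\{(i,w(i)):i\in[r]\}$, ordered by $i$. Two such sets share at most $s$ variables.

On any $s$ positions, each of the two families takes every pattern of values exactly
once. Hence $\sum_w\sigma_w\delta(x_{R_w})=0$. The functions
\[
h_w=\bigl(1+3\sigma_w\delta(x_{R_w})\bigr)^2,\qquad
h_w'=\bigl(1-3\sigma_w\delta(x_{R_w})\bigr)^2
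\]
are pure by Step 1. They differ, and $\sum_wh_w=\sum_wh_w'$.
\end{proof}

Since $\delta$ has period $1$, each variable may be replaced by the sum of $m$ new ones.
This multiplies $r$ and $s$ by $m$ and leaves the number $c$ of classes unchanged.
Starting from $r=\lfloor s^2/8\rfloor$, we get examples in which $r/s$ has order
$\log c/\log\log c$.

\subsection{Example with different variables}

\begin{proposition}\label{prop:cube}
For every sufficiently large $r$ there are an integer $s\le C(r\log^2r)^{1/3}$ and two
pure $(r,s)$-models that have the same marginal density and no variable set in common.
\end{proposition}

\begin{proof}
We construct a nonzero pure function of $r$ variables that is a sum of functions of
proper subsets $A_1,\dots,A_L$, with $|A_l\cap A_m|\le s$ for $l\ne m$.

\emph{Step 1: detecting the zero vector from subsets.}
Put $\eta=1/(200r^2)$, $\lambda=2\log(2/\eta)$ and $\theta=(\log r/r)^{1/3}\le1/2$. Let
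$\Lambda$ be Poisson with mean $\lambda$. We use the smoothed Good--Toulmin weights of
\cite{OSW},
\[
\psi(j)=\Bigl(-\frac{1-\theta}\theta\Bigr)^j\Prob(\Lambda\ge j),\qquad
|\psi(j)|\le\frac{(\lambda/\theta)^j}{j!}\le e^{\lambda/\theta}.
\]
We have $\psi(0)=1$, and for $m\ge1$
\[
\E\psi(\mathrm{Bin}(m,\theta))
=(1-\theta)^m\,\E\sum_{j\le\Lambda}(-1)^j\binom mj
=(1-\theta)^me^{-\lambda}\sum_k\binom{m-1}k\frac{(-\lambda)^k}{k!}.
\]
The last sum is a Laguerre polynomial, whose absolute value is at most $e^{\lambda/2}$
\cite[(7.21.3)]{Sz}. So the expectation is at most $\eta/2$ in absolute value.

Let $B=e^{\lambda/\theta}/\theta$ and $L=\lceil32rB^2/\eta^2\rceil$. Draw independent sets
$A_1,\dots,A_L\subseteq[r]$, including each element independently with probability
$\theta$. For $i\in[r]$ and $u\in\{0,1\}^{[r]\setminus\{i\}}$ put
\[
W_i(u)=\frac1{L\theta}\sum_{l:\,i\in A_l}\psi\Bigl(\sum_{j\in A_l\setminus\{i\}}u_j\Bigr).
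\]
By Hoeffding's inequality, except with probability $r2^re^{-4r}<1/4$,
\begin{equation}\label{eq:and}
|W_i(u)-1\{u=0\}|\le\eta\qquad\text{for all }i,u .
\end{equation}

Let $s=\lceil6r\theta^2+2\log_2L+2\rceil$. Since $\log L\le C\theta^{-1}\log r$, we have
$s\le C(r\log^2r)^{1/3}<r$. For $l\ne m$,
$\Prob(|A_l\cap A_m|\ge s)\le(er\theta^2/s)^s\le2^{-s}$, so some pair meets in $s$ or more
elements with probability at most $1/4$. Some $A_l$ equals $[r]$ with probability at most
$L2^{-r}\le1/4$. Fix sets for which none of these three events occurs.

Extend $W_i$ multilinearly to $[0,1]^{r-1}$. By \eqref{eq:and}, the multilinear function
$W_i(u)-\prod_j(1-u_j)$ is bounded by $\eta$, and its partial derivatives are bounded by
$2\eta$.

\emph{Step 2: variables that guess one another.}
Let $\mathbb H$ be the set of arrays $\omega=(\omega_v)$ with entries in $[0,1]$, indexed
by the nonempty finite words $v$ over $[r]$. With the metric
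$\rho(\omega,\omega')=\sup_v2^{1-|v|}|\omega_v-\omega_v'|\le1$, it is a Hilbert cube. The
shift $T_j\omega=(\omega_{jv})_v$ is $2$-Lipschitz. The numbers $\omega_j$ and the points
$T_j\omega$, for $j\in[r]$, can be prescribed freely. We regard $T_j\omega$ as a guess of
the $j$th variable.

Give $\mathbb H^r$ the maximum metric, and write its points as
$\boldsymbol\omega=(\omega^1,\dots,\omega^r)$. For $i<j$, with
$t=|\omega^i_j-\omega^j_i|$, put
\[
v_{ij}=\min\{1,4t\},\qquad v_{ji}=\min\{1,(2-4t)_+\}.
\]
One of these two numbers always equals $1$. For $i\ne j$ define
\[
u_{ij}=\max\{v_{ij},\,\rho(T_j\omega^i,\omega^j)\},\qquad
w_i=\prod_{j\ne i}(1-u_{ij}),\qquad e_i=W_i\bigl((u_{ij})_j\bigr)-w_i .
\]
Each $u_{ij}$ is $8$-Lipschitz and depends only on $\omega^i$ and $\omega^j$. At any
point, at most one $w_i$ is nonzero. Whatever the other variables are, we can choose
$\omega^i$ so that $w_i=1$.

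\emph{Step 3: removing the errors exactly.}
Let $G_i\boldsymbol\omega\in\mathbb H^r$ have $i$th entry $\omega^i$ and $j$th entry
$T_j\omega^i$ for $j\ne i$. The map $G_i$ is $2$-Lipschitz and depends only on
$\omega^i$. Also
\begin{equation}\label{eq:guess}
\rho(\boldsymbol\omega,G_i\boldsymbol\omega)\le\max_{j\ne i}u_{ij}\le1-w_i .
\end{equation}
The norm $\|f\|=\|f\|_\infty+\mathrm{Lip}(f)$ on Lipschitz functions is complete and
submultiplicative, and $\|e_i\|\le17r\eta$. So the affine map
$\Gamma\mapsto\sum_i(1-\Gamma\circ G_i)e_i$ has Lipschitz constant at most
$34r^2\eta<1/5$, and its constant term has norm at most $1/10$. It has a fixed point
$\Gamma$ with $\|\Gamma\|\le1/4$. Put $a_i=1-\Gamma\circ G_i\in[3/4,5/4]$ and
\[
h=1-\sum_ia_iW_i\bigl((u_{ij})_j\bigr)=1-\Gamma-\sum_ia_iw_i .
\]
Since $a_i$ depends only on $\omega^i$, the first expression shows that $h$ is a sum of
functions of the variables in $A_1,\dots,A_L$.

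If all $w_i$ vanish, then $h\ge3/4$. This happens, for instance, when $t=1/4$ for every
pair. If $w_i>0$, then
$h=(1-w_i)a_i+\Gamma(G_i\boldsymbol\omega)-\Gamma(\boldsymbol\omega)$, and
\eqref{eq:guess} gives
\[
\tfrac12(1-w_i)\le h\le\tfrac32(1-w_i).
\]
Thus $h$ is nonnegative and nonzero, and each variable alone can make it vanish. By the
Hahn--Mazurkiewicz theorem there is a continuous surjection $[0,1]\to\mathbb H$.
Composing each variable with it gives a pure function on $[0,1]^r$, again written $h$.

\emph{Step 4: cancellation.}
For $\alpha\in\{0,1\}^L$, let $R_\alpha$ consist of the $r$ variables named
$\bigl(i,(\alpha_l)_{l:\,i\notin A_l}\bigr)$, $i\in[r]$. Then $R_\alpha$ and $R_{\alpha'}$
share their $i$th variable exactly when $i\in A_l$ for every $l$ with
$\alpha_l\ne\alpha_l'$. In particular, flipping $\alpha_l$ does not change the $l$th
summand of $h(x_{R_\alpha})$. Hence
\[
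\sum_{|\alpha|\text{ even}}h(x_{R_\alpha})=\sum_{|\alpha|\text{ odd}}h(x_{R_\alpha}).
\]
Two indices of the same parity differ in at least two places, so their sets share at
most $s$ variables. All the sets are distinct because no $A_l$ equals $[r]$.
\end{proof}

The densities in this example are only continuous, and the number of classes is very
large. Theorem~\ref{thm:sets} below shows that any such example needs a number of
classes exponential in $\sqrt{r/s}$.

\section{Identifiability Properties}

For a sufficiently large absolute constant $C_0$, define
\[
r_1(s,c)=C_0\,s\min\{s^2\log(es),\ \log^2(ec)\},\qquad
r_2(s,c)=C_0\,s\min\{s,\ \log(ec)\}.
\]
Here $c$ is a bound on the number of classes, and $c=\infty$ means that any finite
number is allowed. Note that $s<r_2\le r_1$.

The first lemma is the symmetrization argument of Nisan and Szegedy \cite{NS}, followed
by a standard random restriction. We write $\mathbf e_i$ for the unit vectors.

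\begin{lemma}\label{lem:markov}
Let $F:\{0,1\}^k\to[-1,1]$ be a sum of $L$ functions of at most $a\ge1$ variables each.
Suppose that $F(0)-F(\mathbf e_i)\ge\gamma>0$ for every $i$. Then
\[
k\le2a^2/\gamma\qquad\text{and}\qquad k\le Ca\log(eL)/\gamma .
\]
\end{lemma}

\begin{proof}
Let $P(q)$ be the mean of $F$ when the coordinates are independent Bernoulli$(q)$
variables. It is a polynomial of degree at most $a$, bounded by $1$ on $[0,1]$, with
$-P'(0)\ge k\gamma$. Markov's inequality for polynomials gives $|P'(0)|\le2a^2$, which
is the first bound.

For the second, put $t=\lceil\log_2(4L)\rceil$ and $q=t/(2ea)$. If $q\ge1$, the first
bound suffices. Otherwise keep each variable independently with probability $q$, and set
the others to $0$. A given summand keeps $t$ or more variables with probability at most
$(eaq/t)^t\le1/(4L)$. At least $\lfloor kq\rfloor$ variables are kept with probability at
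least $1/2$. So for some choice, at least $kq-1$ variables are kept and every summand
keeps fewer than $t$. The first bound gives $kq-1\le2t^2/\gamma$. Since $\gamma\le2$, we
obtain $k\le8eat/\gamma$.
\end{proof}

The next lemma says that a salient class cannot be split into pieces with small
overlaps. Its proof uses Lemma~\ref{lem:markov} twice, which accounts for the cube.

\begin{lemma}\label{lem:split}
Let $h$ be salient on $R$, and suppose that
$\|h-\sum_{l=1}^Lf_l\|_\infty\le\|h\|_\infty/24$ with $L\le2c$. Suppose that $f_l$
depends only on the variables in a proper subset $A_l$ of $R$, and that
$|A_l\cap A_m|\le s$ for $l\ne m$. Then $|R|<r_1(s,c)$.
\end{lemma}

\begin{proof}
Let $k=|R|$, and scale $h$ to have maximum $1$. Combine summands that have the same set.
A set with $s+1$ elements lies in at most one $A_l$, so now
$L\le\min\{2c,(k+1)^{s+1}\}$.

Take $x^*$ from Definition~\ref{def:pure}, and for each $j\in R$ a replacement value for
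$x_j^*$ that brings $h$ to at most $1/3$. For $\xi\in\{0,1\}^R$, let $F(\xi)$ be the
value of $\sum_lf_l$ after replacing the coordinates with $\xi_j=1$. With
$\epsilon=1/24$,
\[
-\epsilon\le F\le1+\epsilon,\qquad F(0)\ge1-\epsilon,\qquad
F(\mathbf e_j)\le\tfrac13+\epsilon .
\]

Fix $l$ and choose $j\in R\setminus A_l$. For $\xi$ supported on $A_l$, put
$G(\xi)=F(\xi)-F(\xi+\mathbf e_j)$. The summand $f_l$ cancels in $G$, and every other
summand involves at most $s$ variables of $A_l$. Moreover $|G|\le2$, and for $i\in A_l$
\[
G(0)-G(\mathbf e_i)
=F(0)-F(\mathbf e_i)-F(\mathbf e_j)+F(\mathbf e_i+\mathbf e_j)
\ge\tfrac13-4\epsilon=\tfrac16 .
\]
Lemma~\ref{lem:markov}, applied to $G/2$, gives $|A_l|\le Cs\min\{s,\log(eL)\}$ for
every $l$. Applying it again, to $F/2$, gives
\[
k\le Cs\min\{s,\log(eL)\}\,\log(eL).
\]
From $L\le2c$ we get $k\le Cs\log^2(ec)$. From $L\le(k+1)^{s+1}$ we get
$k\le Cs^3\log(ek)$, and hence $k\le Cs^3\log(es)$.
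\end{proof}

\begin{lemma}\label{lem:contain}
Suppose that $\sum_yh_y(x_{R_y})=\sum_zh_z'(x_{R_z'})$. Assume that each side has at
most $c$ terms, and that two sets on the same side share at most $s$ variables. If some
$h_y$ is salient on $R_y$ and $|R_y|\ge r_1(s,c)$, then $R_y\subseteq R_z'$ for some $z$.
\end{lemma}

\begin{proof}
Fix the variables outside $R_y$ and solve the identity for $h_y$. The other terms depend
on the sets $R_y\cap R_z'$ and $R_y\cap R_{y'}$, $y'\ne y$. Any two of these sets share
at most $s$ variables. By Lemma~\ref{lem:split}, one of them is all of $R_y$. It is of
the first kind, because $|R_y|>s$.
\end{proof}

\begin{theorem}[Variable sets]\label{thm:sets}
Consider two salient $(r,s)$-models with at most $c$ classes each, the same background
and the same marginal density. If $r\ge r_1(s,c)$, they have the same number of classes
and the same variable sets.
\end{theorem}

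\begin{proof}
Two applications of Lemma~\ref{lem:contain} give $R_y\subseteq R_z'\subseteq R_{y'}$.
Since $|R_y|>s$, we have $y'=y$, so $R_y=R_z'$. The same holds with the two models
exchanged.
\end{proof}

\begin{lemma}\label{lem:stable}
Let $h,h'\ge0$ be continuous functions of $x_R$, each with minimum at most $\eta$ on
every line in every direction of $R$. Suppose that $\|h-h'-f\|_\infty\le\epsilon$, where
$f$ is a sum of at most $c$ functions of at most $s$ variables each.
\begin{enumerate}
\item[(a)] If $\epsilon=\eta=0$ and $|R|>2s^2$, then $h=h'$.
\item[(b)] If $|R|\ge r_2(s,c)$, then $\|h-h'\|_\infty\le5\epsilon+2\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $H=\|h-h'\|_\infty>5\epsilon+2\eta$. By symmetry we may assume that
$h(x^*)-h'(x^*)=H$ for some $x^*$. For each $j\in R$, choose a replacement value for
$x_j^*$ at which $h\le\eta$. At that point $h-h'\le\eta$ as well. Restrict
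$f/(H+\epsilon)$ to the resulting cube $\{0,1\}^R$. Lemma~\ref{lem:markov} applies with
$a=s$ and
\[
\gamma=\frac{H-2\epsilon-\eta}{H+\epsilon}.
\]
In case (a) $\gamma=1$, so $|R|\le2s^2$. In case (b) $\gamma\ge1/2$, so $|R|<r_2(s,c)$.
Both are contradictions.
\end{proof}

\begin{theorem}[Class densities]\label{thm:dens}
Consider two $(r,s)$-models with the same background and the same $c$ variable sets,
with marginal densities $p$ and $p'$.
\begin{enumerate}
\item[(a)] If both are pure, $p=p'$ and $r>2s^2$, then $h_y=h_y'$ for all $y$.
\item[(b)] If $r\ge r_2(s,c)$, and all $h_y,h_y'$ have minimum at most $\eta$ on every
line in their relevant directions, then
\[
\max_y\|h_y-h_y'\|_\infty\le5\,\|(p-p')/b\|_\infty+2\eta .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Fix the variables outside $R_y$ in the identity
$h_y-h_y'=(p-p')/b-\sum_{z\ne y}(h_z-h_z')$, and apply Lemma~\ref{lem:stable}.
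\end{proof}

The stability bound does not depend on $d$, $r$ or $c$. Theorems~\ref{thm:sets}
and~\ref{thm:dens} use neither the normalization of $p$ nor the product form of $b$. The
product form is what allows us to treat an unknown background.

\begin{theorem}[Full identifiability]\label{thm:all}
Let $r\ge r_1(s,c)+9s$. Consider two pure $(r,s)$-models with at most $c$ classes each
and the same marginal density. Their backgrounds $b$ and $b'$ may differ. If the first
has at least three classes, then they have the same number of classes and, after
relabeling,
\[
R_y=R_y'\quad\text{and}\quad b\,h_y=b'h_y'\qquad\text{for all }y .
\]
Thus the class probabilities, the class densities and the Bayes rule are determined up
to the names of the classes.
\end{theorem}

\begin{proof}
Index the classes by their sets, $R\in\mathcal R$ and $R'\in\mathcal R'$. Put
$\phi_j=b_j/b_j'$, $\phi=\prod_j\phi_j$ and $J=\{j:b_j\ne b_j'\}$. Then $\phi_j$ is
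nonconstant for $j\in J$, and
\begin{equation}\label{eq:two}
\sum_{R\in\mathcal R}h_R=\sum_{R'\in\mathcal R'}h'_{R'}/\phi .
\end{equation}

\emph{Step 1.} We claim that
\begin{equation}\label{eq:star}
\text{if $R\in\mathcal R$ and $|J\setminus R|>s$, then some $R'\in\mathcal R'$ contains
$(J\setminus R)\cup(R\setminus J)$.}
\end{equation}
The same then holds with the two models exchanged.

Let $\partial_jF$ be $F$ minus its value at $x_j=0$, and put
$\partial_j'F=\partial_j(\phi_jF)$. Operators in different coordinates commute, and a set
as a subscript denotes their product. For $j\notin J$ we have $\partial_j'=\partial_j$.
For $j\notin R'$, the operator $\partial_j'$ annihilates $h'_{R'}/\phi$.

Call $S\subseteq R$ \emph{private} if $\partial_Sh_R\not\equiv0$ and $S$ lies in no other
member of $\mathcal R$. The private sets cover $R$. To see this, suppose that $j\in R$
lies in none of them. The expansion $h_R(x)=\sum_{S\subseteq R}(\partial_Sh_R)(x_S,0)$
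then writes $h_R$ as a function of $R\setminus\{j\}$ plus functions of the sets
$R\cap T$, $T\in\mathcal R\setminus\{R\}$. This contradicts Lemma~\ref{lem:split}.

For a private $S$, apply $\partial'_{J\setminus R}\partial_S$ to \eqref{eq:two}. The left
side becomes $\partial_Sh_R\cdot\prod_{j\in J\setminus R}\partial_j\phi_j$, which is not
identically zero. So some term on the right survives, and its set $R'$ contains
$(J\setminus R)\cup(S\setminus J)$. As $|J\setminus R|>s$, this $R'$ is the same for all
private $S$. This proves \eqref{eq:star}.

\emph{Step 2.} The second model has at least two classes. Otherwise, with $R'$ its only
set, the marginal density has a zero on every line in each direction $j\in R'$. If
$j\notin R$, then $bh_R$ is positive on an entire line in direction $j$. Hence
$R'\subseteq R$ for every $R\in\mathcal R$, which contradicts the overlap bound.

\emph{Step 3.} We show that $|J|\le9s$. Suppose not. The intersections of $J$ with three
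members of $\mathcal R$ have total size at most $|J|+3s$. The two of them with the
smallest intersections, say $R_1$ and $R_2$, therefore satisfy
\[
|J\setminus(R_1\cup R_2)|\ge|J|/3-2s>s .
\]
So \eqref{eq:star} assigns the same set $R_*'$ to both. It follows that
$J\setminus R_*'\subseteq R_1\cap R_2$ has at most $s$ elements.

By Step 2 there is another member of $\mathcal R'$, and it meets $J$ in at most $2s$
elements. By \eqref{eq:star} with the models exchanged, some $R_*\in\mathcal R$ has
$|J\setminus R_*|\le2s$. Any two other members $R_3,R_4$ of $\mathcal R$ then meet $J$ in
at most $3s$ elements each. Thus $|J\setminus(R_3\cup R_4)|>s$, and \eqref{eq:star} gives
a single $R'\in\mathcal R'$ containing $(R_3\cup R_4)\setminus J$.

Fix $x_J$ so that $h'_{R'}$ does not vanish identically in the other variables. Then
$\phi$ is a constant, and the restriction of $h'_{R'}$ is pure on $R'\setminus J$. This
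set has at least $r-3s\ge r_1(s,c)$ elements. By Lemma~\ref{lem:contain} it lies in one
member of $\mathcal R$. That member shares more than $s$ variables with both $R_3$ and
$R_4$, which is impossible.

\emph{Step 4.} Now fix any value of $x_J$, and discard the terms of \eqref{eq:two} that
vanish identically. The remaining terms are pure on the sets $R\setminus J$ and
$R'\setminus J$. These sets have at least $r_1(s,c)$ elements and are distinct within
each model. Theorem~\ref{thm:sets} and Theorem~\ref{thm:dens}(b) show that the two sides
agree term by term.

The matching is given by $R\setminus J=R'\setminus J$, so it does not depend on $x_J$.
Every class is nonzero for some $x_J$. Hence the classes are matched bijectively, with
$bh_R=b'h'_{R'}$. Finally, $R$ is exactly the set of directions in which $bh_R$ has a
zero on every line, so $R=R'$.
\end{proof}

Together with Proposition~\ref{prop:cube}, this places the threshold for full
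identifiability between constant multiples of $s^3/\log^2s$ and $s^3\log s$, for large
$s$. We do not determine the logarithmic factor.

\section{Asymptotic Properties}

Let $b\equiv1$. Fix $c\ge2$, $1\le s\le r$, $\beta>0$ and $M\ge1$. For $d\ge r$, let
$\mathcal P$ be the set of models \eqref{eq:model} with $c$ classes such that
$|R_y|\le r$, $|R_y\cap R_z|\le s$ for $y\ne z$, and each $h_y$ has H\"older $C^\beta$
norm at most $M$. We observe $n\ge2$ labeled pairs and $N$ unlabeled points, all
independent. Constants may now depend on the fixed parameters, but not on $n$, $N$
or $d$.

\begin{theorem}[General classes]\label{thm:ssl}
We have
\[
\inf_{\hat y}\sup_{\mathcal P}\E\,\mathcal E(\hat y)\ \asymp\
n^{-\beta/(2\beta+s)}+(n+N)^{-\beta/(2\beta+r)}
+\min\Bigl\{1,\sqrt{\log(2d)/n}\Bigr\},
\]
and Algorithm~\ref{alg:ssl} attains this rate.
\end{theorem}

\begin{proof}
\emph{Upper bound.} By \eqref{eq:private}, every estimated coefficient of $g_{y,R_y}$ is
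unbiased for the corresponding coefficient of $h_y$. Also
$\E P_k(X)^2\le\|p\|_\infty\le cM$. By Jackson's theorem, the squared coefficients of
$h_y$ with $\max_jk_j>m$ sum to at most $Cm^{-2\beta}$. Therefore
\[
\E\|g_{y,R_y}-h_y\|_2^2\le
C\Bigl(m_1^{-2\beta}+\frac{m_1^s}n+m_2^{-2\beta}+\frac{m_2^r}{n+N}\Bigr).
\]
There are at most $(d+1)^r$ candidates, so $\E\Delta\le C\sqrt{\log(2d)/n}$ in
\eqref{eq:select}. Now use \eqref{eq:vr} and $\mathcal E\le1$.

\emph{Lower bound.} Put $h_y=1/(2c)$ for $y\ge3$, and let $a=(c+2)/(4c)$. We use the two
families
\[
\text{(I)}\quad h_1=a(1+\zeta),\ h_2=a(1-\zeta);\qquad
\text{(II)}\quad h_1=a(1+\zeta),\ h_2=a,
\]
where $\int\zeta=0$ and $|\zeta|\le1/2$. It never helps to predict $y\ge3$, and the Bayes
rule is given by the sign of $\zeta$. In family (I) we have $p\equiv1$, so unlabeled data
carry no information.

Let $\varphi\not\equiv0$ be smooth, compactly supported in $(0,1)^k$, with integral zero.
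Take
\[
\zeta=\kappa m^{-\beta}\sum_{\nu\in\{0,\dots,m-1\}^k}\sigma_\nu\,\varphi(mx_{[k]}-\nu),
\qquad\sigma_\nu=\pm1 .
\]
For a small constant $\kappa$, the H\"older bounds hold. For any rule, the excess risks on
cell $\nu$ under the two values of $\sigma_\nu$ sum to at least
$a\kappa\|\varphi\|_1m^{-\beta-k}$. Flipping one sign gives Kullback--Leibler divergence
at most $C\kappa^2m^{-2\beta-k}$ per labeled observation. With $n'$ labeled observations
and $m=\lceil (n')^{1/(2\beta+k)}\rceil$, Assouad's lemma \cite[Chapter 2]{Ts} gives a
lower bound of order $(n')^{-\beta/(2\beta+k)}$. Family (I) with $k=s$ and $n'=n$ gives
the first term. Family (II) with $k=r$, and with all $n'=n+N$ labels revealed, gives the
second.

For the third term, use (I) with $\zeta_j=\epsilon\cos(2\pi x_j)$, $j\in[d]$. For
$j\ne j'$, the set where $\zeta_j>\epsilon/2$ and $\zeta_{j'}<-\epsilon/2$ has measure
$1/9$. So the excess risks of any rule under these two models sum to at least
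$a\epsilon/9$. The divergences are at most $Cn\epsilon^2$. For $d\ge4$, Fano's inequality
gives the claim with $\epsilon=\kappa\min\{1,\sqrt{\log(2d)/n}\}$. For $d<4$, the first
term dominates the third up to a constant.
\end{proof}

For $\beta=2$, $N=0$ and fixed $d$, this is the rate $n^{-2/(4+r)}$ of \cite{CC19}. For
pure classes, labels are needed only to name the classes.

\begin{theorem}[Salient and pure classes]\label{thm:rate}
Fix $\pi_0>0$, and suppose that $r\ge r_1(s,\infty)$ and $N\ge2$. Consider the models in
$\mathcal P$ with $|R_y|=r$ and $\int h_y\ge\pi_0$ for all $y$.
\begin{enumerate}
\item[(a)] If the model is salient, Algorithm~\ref{alg:sets}, with $\tau=2^{-r}\pi_0/48$
and a small constant bin width, returns exactly $R_1,\dots,R_c$ with probability at least
$1-Cd^re^{-N/C}$.
\item[(b)] If the model is pure, Algorithm~\ref{alg:pure}, with $\tilde p_R$ as in the
proof, satisfies
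\[
\E\,\mathcal E(\hat y)\le
C\Bigl\{\Bigl(\frac{\log N}N\Bigr)^{\beta/(2\beta+r)}+d^re^{-N/C}+e^{-n/C}\Bigr\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The marginal densities have bounded H\"older norm. Choose the bin width so that every
histogram has bias at most $2^{-r-1}\tau$. By Hoeffding's inequality and a union bound,
with the stated probability all histograms have uniform error at most $2^{-r}\tau$. Then
$\|\hat p_S-p_S\|_\infty\le\tau$ for all $|S|\le r$.

On this event each kept set has $p_S\ne0$, so by \eqref{eq:private} it lies in exactly
one $R_y$. Sets from different classes are never merged. A set of size above $s$ that is
not kept has $\|p_S\|_\infty\le2\tau$. So $h_y$ is a sum of functions of the output sets
inside $R_y$ and of sets of size at most $s$, up to an error of at most
$2^{r+1}\tau=\pi_0/24\le\|h_y\|_\infty/24$. Any two of these sets share at most $s$
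variables. By Lemma~\ref{lem:split}, one output set equals $R_y$. Any other output set
inside $R_y$ would have been merged with it.

(b) Let $\tilde p_R$ be the projection estimator on piecewise polynomials of degree
$\lceil\beta\rceil$, on a grid whose side has order $(\log N/N)^{1/(2\beta+r)}$. Taylor's
theorem and Bernstein's inequality give the standard bound (cf.\ \cite[Section 5.1]{GN})
\[
\E\|\tilde p_{R_y}-\bar p_{R_y}\|_\infty\le C\epsilon_N,\qquad
\epsilon_N=(\log N/N)^{\beta/(2\beta+r)} .
\]
On functions of $r$ variables, $\Pi$ has uniform operator norm at most $3^r$. Since $h_y$
is pure and $\Pi h_y=\Pi\bar p_{R_y}$,
\[
\|\Pi(g_{R_y}-h_y)\|_\infty\le2\cdot3^r\,\|\tilde p_{R_y}-\bar p_{R_y}\|_\infty+1/N .
\]
The rest of $g_{R_y}-h_y$ is a sum of functions of at most $s$ variables. By
Lemma~\ref{lem:stable}(b), the error $Z=\max_y\|g_{R_y}-h_y\|_\infty$ satisfies
$\E Z\le C\epsilon_N$.

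It remains to check the labeling. For $z\ne y$ take $j\in R_y\setminus R_z$. On a line in
direction $j$ through a maximizer of $h_y$, the function $h_y$ varies by at least $\pi_0$
while $h_z$ is constant. So $\|h_y-h_z\|_\infty\ge\pi_0/2$. This difference is a H\"older
function of at most $2r$ variables, and hence $\|h_y-h_z\|_1\ge\kappa$ for a constant
$\kappa>0$.

A wrong choice for label $y$ has $L_1$ error at least $\kappa-Z$, whereas
\eqref{eq:select} bounds the error by $3Z+2\Delta$. So the choice is right when
$Z\le\kappa/8$ and $\Delta<\kappa/4$. These conditions hold for all labels except with
probability $C\epsilon_N+Ce^{-n/C}$. When the sets and the labels are right,
\eqref{eq:vr} gives $\mathcal E\le cZ$. Otherwise we use $\mathcal E\le1$.
\end{proof}

Inverting these bounds gives the sample sizes.

\begin{corollary}
Let $\epsilon>0$ be small. For expected excess risk at most $\epsilon$ over $\mathcal P$,
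it is necessary and sufficient, up to constant factors, that
\[
n\gtrsim\epsilon^{-2-s/\beta}+\epsilon^{-2}\log(2d)
\qquad\text{and}\qquad n+N\gtrsim\epsilon^{-2-r/\beta}.
\]
For the pure models of Theorem~\ref{thm:rate}, it is sufficient that
\[
n\gtrsim\log(1/\epsilon)\qquad\text{and}\qquad
N\gtrsim\epsilon^{-2-r/\beta}\log(1/\epsilon)+\log d .
\]
For its salient models, the variable sets are recovered with probability $1-\epsilon$
from $N\gtrsim\log(d/\epsilon)$ observations and no labels.
\end{corollary}

\end{document}
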